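# The sampling threshold of t-SVD completion depends on the divisors of the tube length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Aeron studied the completion of an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ from random entries, under an incoherence condition with parameter $\mu_0$ that is averaged over the Fourier slices. We determine how far their bound can be improved when the tubes are long, including its leading constant. Put $N=n_1n_2n_3$. If $n_3$ has a divisor just above $n_1n_2/(\mu_0r(n_1+n_2))$, the worst-case threshold is $\mu_0r(n_1+n_2)n_3\log N$ random draws. If $n_3$ is prime, it is $\mu_0r\max(n_1,n_2)n_3\log N$. Below these thresholds every algorithm fails, and above them tensor nuclear norm minimization succeeds. For square slices, a tube length that is a power of two can therefore require twice the samples of a nearby prime. Both upper bounds follow from one theorem, which controls the sampling rate by the minimum distance of the tangent space.

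## 1 Introduction

The t-SVD [2] treats a third-order tensor as a matrix of tubes, multiplied by circular convolution. A Fourier transform along the tubes turns the tensor into $n_3$ matrices, and the tubal rank is the largest of their ranks. Zhang and Aeron [1] analyzed completion by minimizing the sum of the nuclear norms of these matrices. Their incoherence condition bounds leverage scores only on average over the Fourier slices, which is weaker than bounding them in every slice.

In this paper we find the exact cost of this weaker condition for long tubes. It depends on the factorization of $n_3$.

The reason is that a tensor can be changed, without raising its rank, through either its left or its right factor. For a matrix this gives two separate obstructions to completion, one along a row and one along a column. A tensor can combine them. A Dirac comb placed in one tube can be absorbed by the left factor at half of its frequencies and by the right factor at the other half. Such a comb needs only half as many entries as a row, so it is much more likely to be missed.

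A comb requires a subgroup of the right order. We prove that nothing can replace it when $n_3$ is prime, and that the convex program meets the resulting lower bound in both cases.

### 1.1 Related Work

Table 1 compares the results for $m\times m$ slices, with $\epsilon=\mu_0r/m$. The last three rows hold in the regime of Corollary 3.1. They measure the rate by $-\log(1-p)$, which is asymptotic to the sampling probability $p$ when $p\to0$.

**Table 1.** Sampling rates for exact completion.

| Source | Setting | Rate |
|---|---|---|
| [1], as stated | averaged incoherence | $C\epsilon\log(mn_3)$ suffices |
| [4] | slice-wise incoherence | $512\,\epsilon\log^2(2mn_3)$ suffices |
| [8], [9] | matrices | $\Theta(\epsilon\log m)$ |
| This paper | averaged, divisor just above $1/(2\epsilon)$ | threshold $2\epsilon\log N$ |
| This paper | averaged, $n_3$ prime | threshold $\epsilon\log N$ |
| This paper | slice-wise, any $n_3$ | threshold $\epsilon\log N$ |

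#### 1.1.1 Tensor and matrix completion

The proof in [1] divides the sample into logarithmically many batches, each of which needs the stated rate. It therefore supports a squared logarithm, as do the later analyses [3], [4]. I know of no earlier sharp constant for this model, and no earlier dependence of its threshold on the divisors of $n_3$.

For matrices, Candès and Tao [5] proved a coupon-collector lower bound. After work of Chen [6] and of Ding and Chen [7], it was matched up to a constant factor by Hariri [8] and by Yan et al. [9]. Theorem 3.1(a) below adapts the example of [5]. Our certificate uses Gross's golfing scheme [10] and the randomized Kaczmarz iteration [11]. Tracking rows, columns and entries together follows [6], [9].

#### 1.1.2 Uncertainty principles

Dirac combs are extremal for the uncertainty principle of Donoho and Stark [12]. Candès, Romberg and Tao [13] used them to bound the number of Fourier samples from below. Tao [14] proved a much stronger principle for prime lengths, but it concerns exact supports, and we need a stable statement.

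Our Lemma A.1 is a discrete analogue of the theorems of Amrein and Berthier [15] and Nazarov [16]. Its proof combines the translation argument of [15] with the almost-periodicity argument of Croot, Łaba and Sisask [17].

### 1.2 Organization of the paper

Section 2 fixes notation, Section 3 states the results and Section 4 proves them. Section 5 gives two examples and Section 6 concludes. Three supporting statements are proved in the appendices.

## 2 Notations and preliminaries

Tensors are real and of size $n_1\times n_2\times n_3$. Put $n=n_1+n_2$ and $N=n_1n_2n_3$. An entry is indexed by $a=(i,j,k)$, and $w_a$ is the corresponding unit tensor. We call the horizontal slices *rows* and the lateral slices *columns*. For a set $S$ of entries, $P_S$ is the coordinate projection onto $S$.

The Fourier slices of $X$ are
$$\hat X(\omega)=\sum_k X(:,:,k)\overline{\chi_\omega(k)},\qquad \chi_\omega(k)=\exp(2\pi\sqrt{-1}\,\omega k/n_3),\qquad \omega\in\mathbb Z_{n_3}.$$
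The t-product $*$ multiplies Fourier slices, and $\top$ takes their adjoints. We write $\mathbb E_\omega$ for the average over $\omega$. Then
$$\|X\|_F^2=\mathbb E_\omega\|\hat X(\omega)\|_F^2,\qquad \|X\|=\max_\omega\|\hat X(\omega)\|,\qquad \|X\|_*=\mathbb E_\omega\|\hat X(\omega)\|_* .$$
The last two norms are dual. The last is the tensor nuclear norm of [1], divided by $n_3$.

Let $M=U*\Sigma*V^\top$ be a reduced t-SVD of tubal rank $r$. Put $P=U*U^\top$, $Q=V*V^\top$ and $E=U*V^\top$. The tangent space $T$ is defined by $P_{T^\perp}X=(I-P)*X*(I-Q)$. Set
$$\epsilon_1=\frac{\mu_0r}{n_1},\qquad \epsilon_2=\frac{\mu_0r}{n_2},\qquad \epsilon=\max(\epsilon_1,\epsilon_2),\qquad \ell=\epsilon_1+\epsilon_2 .$$
We assume $\mu_0\ge1$ and $\epsilon\le1$.

**Definition 2.1 (Incoherence).** The tensor $M$ is *incoherent* if
$$\mathbb E_\omega\hat P(\omega)_{ii}\le\epsilon_1,\qquad \mathbb E_\omega\hat Q(\omega)_{jj}\le\epsilon_2\qquad\text{for all }i,j.$$
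This is the standard tensor incoherent condition of [1]. The tensor is *slice-wise incoherent* if the same bounds hold at every $\omega$.

**Definition 2.2 (Stable distance).** The space $T$ has *stable distance* $(d,\gamma)$ if $\|P_SP_T\|^2\le1-\gamma$ whenever $|S|<d$.

Equivalently, every $H\in T$ keeps at least a fraction $\gamma$ of its squared norm outside any such $S$. Equivalently again, $\|P_{T^\perp}H\|_F^2\ge\gamma\|H\|_F^2$ for every $H$ with fewer than $d$ nonzero entries.

**Definition 2.3 (Intensity).** A set $\Omega$ containing each entry independently with probability $p$ has *intensity* $t=-\log(1-p)$.

Such a set can be generated by a Poisson$(tN)$ number of uniform draws. Intensities add under independent unions.

We use three standard facts.

**Fact 2.1.** For every $X$, $\|P_TX\|_F^2\le\|P*X\|_F^2+\|X*Q\|_F^2$. If $M$ is incoherent, then $\|P_Tw_a\|_F^2\le\ell$ and $|E_a|\le\ell$, and every row and column of $E$ has squared norm at most $\ell$.

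This follows from the orthogonal decomposition $P_TX=P*X*(I-Q)+X*Q$ and Cauchy–Schwarz.

**Fact 2.2.** Suppose that no nonzero element of $T$ vanishes on $\Omega$. Suppose also that $E+W$ is supported on $\Omega$ for some $W\in T^\perp$ with $\|W\|<1$. Then $M$ is the unique solution of
$$\min_X\|X\|_*\quad\text{subject to}\quad P_\Omega X=P_\Omega M. \tag{1}$$

Indeed, if $P_\Omega H=0$, the subgradient inequality gives
$$\|M+H\|_*-\|M\|_*\ge\langle E,H\rangle+\|P_{T^\perp}H\|_*\ge(1-\|W\|)\|P_{T^\perp}H\|_* .$$

**Fact 2.3 (Matrix Freedman inequality [18]).** Let $G$ be the final value of a martingale of $n_1\times n_2$ matrices started at zero. Suppose its increments have norm at most $\varrho$ and both predictable quadratic variations have norm at most $v$. Then
$$\mathbb P(\|G\|\ge x)\le n\exp\Big(-\frac{x^2/2}{v+\varrho x/3}\Big).$$
Suppose a tensor martingale satisfies these hypotheses in every Fourier slice, and $N\ge2$. A union bound gives $\|G\|\le C(\sqrt{v\log N}+\varrho\log N)$, both in expectation and with probability at least $1-N^{-2}$.

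## 3 Main Result

Throughout, $\Omega$ has intensity $t$. *Recovery by (1)* means that $M$ is its unique solution.

### 3.1 Lower bounds for every algorithm

**Theorem 3.1.** Let $\epsilon\le1/2$ and $\mu_0\ge1+\epsilon$. Fix any estimator, possibly randomized.

(a) Some slice-wise incoherent tensor is recovered with probability at most
$$\exp\Big(-\tfrac12\,r\max(n_1,n_2)\,n_3\,e^{-t\lceil1/\epsilon\rceil}\Big).$$

(b) If $g$ divides $n_3$ and $1/g+2/n_3<\ell$, some incoherent tensor is recovered with probability at most
$$\exp\Big(-\frac{r^2n_3}{2g}\,e^{-tg}\Big).$$

In both cases every Fourier slice of the tensor has rank exactly $r$.

### 3.2 Upper bounds for the convex program

**Theorem 3.2.** There is an absolute constant $C_0$ with the following property. For each $\eta\in(0,1)$ there are $C,c>0$ such that, when $n_3\ge n^{C_0}$, (1) recovers any fixed incoherent $M$ with probability at least $1-CN^{-c}$ in each of these cases:

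(a) $t\ge(1+\eta)\,\ell\log N$.

(b) $t\ge(1+\eta)\,\epsilon\log N$, and $M$ is slice-wise incoherent.

(c) $t\ge(1+\eta)\,\epsilon\log N$, $\epsilon\le1/C$, and $n_3$ has no divisor in $[1/(C\epsilon),\,\epsilon^{-C}]$.

All three cases come from the following statement about an individual tensor.

**Theorem 3.3.** There is an absolute constant $C_1$ with the following property. Let $\eta,\gamma\in(0,1)$ and $K\ge1$. Let $M$ be incoherent, and let $T$ have stable distance $(d,\gamma)$ with $1/2\le\ell d\le K$. If
$$t\ge\max\Big\{(1+\eta)\frac{\log N}{d},\ C_1\ell\log n\Big\},$$
then (1) recovers $M$ with probability at least $1-CN^{-c}$, where $C,c>0$ depend only on $\eta,\gamma,K$.

The choice $(d,\gamma)=(1/(2\ell),1/2)$ is always allowed. So Theorem 3.3 also proves the single-logarithm bound stated in [1], for tensors of all sizes.

### 3.3 The sharp threshold

Call $t^*$ the *threshold* of a sequence of classes of tensors if two things hold for every fixed $\eta\in(0,1)$. At $t\ge(1+\eta)t^*$, the worst-case success probability of (1) tends to one. At $t\le(1-\eta)t^*$, the worst-case success probability of every estimator tends to zero.

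**Corollary 3.1.** Consider any sequence of parameters with
$$\epsilon\to0,\qquad \mu_0\ge1+\epsilon,\qquad n_3\ge n^{C_0},\qquad \log(n/r)=o(\log n_3).$$

1. If $n_3$ has a divisor $g$ with $1/g+2/n_3<\ell$ and $g\ell\to1$, the threshold for incoherent tensors is $(\epsilon_1+\epsilon_2)\log N$.
2. If $n_3$ is prime, the threshold for incoherent tensors is $\max(\epsilon_1,\epsilon_2)\log N$.
3. For every $n_3$, the threshold for slice-wise incoherent tensors is $\max(\epsilon_1,\epsilon_2)\log N$.

The regime includes polynomial tube lengths when $r=n^{1-o(1)}$, and all ranks when the tube length is superpolynomial.

**A comment on the incoherence conditions.** Averaging the condition over frequencies is free for prime lengths. For square slices it costs at most a factor of two, and that factor is attained. These are statements about classes of tensors. Padding a given tensor to a prime length need not preserve its tubal rank.

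## 4 Proof of the main results

The next three statements are proved in the appendices. In all of them $M$ is incoherent.

**Proposition 4.1.** Let $H$ have at most $s$ nonzero entries.

1. Always, $\|P_{T^\perp}H\|_F^2\ge(1-s\ell)\|H\|_F^2$.
2. If $M$ is slice-wise incoherent and $s\epsilon\le1$, then $\|P_{T^\perp}H\|_F^2\ge(1-s\epsilon)^2\|H\|_F^2$.
3. For each $\eta\in(0,1)$ there are $C,\gamma>0$ with the following property. If $s\epsilon\le1-\eta$, $\epsilon\le1/C$, and $n_3$ has no divisor in $[1/(C\epsilon),\epsilon^{-C}]$, then $\|P_{T^\perp}H\|_F^2\ge\gamma\|H\|_F^2$.

The first lemma gives a rough certificate at a cost that does not involve $n_3$.

**Lemma 4.1.** There is an absolute constant $C_2$ with the following property. Let $L\ge\log n$, and let $\Omega_0$ have intensity at least $C_2\ell L$. With probability at least $1-2e^{-L}$, there is $W_0\in T^\perp$ with
$$\|W_0\|\le\tfrac12,\qquad \|P_{\Omega_0^c}(E+W_0)\|_F\le e^{-L}.$$

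The second lemma replaces each entry by an equivalent measurement with much smaller tangent component.

**Lemma 4.2.** Assume the distance hypothesis of Theorem 3.3 and fix $\beta>0$. Let $\Omega_0$ have intensity at least $(1+\eta/2)d^{-1}\log N$. With probability at least $1-CN^{-c}$, every entry $b$ has a tensor $D_b$ that agrees with $w_b$ outside $\Omega_0$ and satisfies
$$\|P_TD_b\|_F^2\le\beta\ell,\qquad \|P_{T^\perp}D_b\|\le C\log N .$$
Here $C,c$ depend only on $\eta,\gamma,K,\beta$.

### Proof of Theorem 3.1

Suppose a class contains all the tensors
$$M_\sigma=M_0+\theta\sum_{u=1}^J\sigma_uH_u,\qquad \sigma\in\{\pm1\}^J,$$
where $\theta>0$ and the $H_u$ are indicators of disjoint sets of $g$ entries. Choose $\sigma$ uniformly. The sets are missed independently, each with probability $e^{-tg}$. Given the observations, the signs of the missed sets remain independent and uniform. So the average success probability is at most
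$$(1-e^{-tg}/2)^J\le\exp(-Je^{-tg}/2). \tag{2}$$

Call a real matrix *flat* if it has orthonormal columns and equal row norms. Flat $m\times r$ matrices exist for all $m\ge r$, by the Schur–Horn theorem.

**(a)** By symmetry assume $n_1\ge n_2$, and let $g=\lceil1/\epsilon\rceil$. Then $rg\le n_2(1+\epsilon)/\mu_0\le n_2$. Choose $r$ disjoint blocks of $g$ column indices, and let $V_0$ have their normalized indicators as its columns. Let $U_0$ be a flat $n_1\times r$ matrix. Give $M_0$ the Fourier slice $U_0V_0^\top$ at every frequency.

Let the $H_u$ be the indicators of the sets $\{i\}\times\text{block}\times\{k\}$. There are $J=rn_1n_3$ of these. For small $\theta$, each slice of $M_\sigma$ has rank $r$ and row space spanned by $V_0$. Its right leverage scores are at most $1/g\le\epsilon_2$. Its left leverage scores tend to $r/n_1<\epsilon_1$ as $\theta\to0$. Now apply (2).

**(b)** Let the $H_u$ be the indicators of the sets $\{i\}\times\{j\}\times\mathcal C$, where $i,j\le r$ and $\mathcal C$ is a coset of the subgroup of order $g$. There are $J=r^2n_3/g$ of these. Their Fourier slices vanish unless $g\mid\omega$.

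Among the $n_3/g$ multiples of $g$, choose a maximal set $\mathcal A=-\mathcal A$ with $|\mathcal A|<\epsilon_1n_3$. Let $\mathcal B$ consist of the remaining multiples. Either $\mathcal B$ is empty or $|\mathcal A|\ge\epsilon_1n_3-2$. In both cases $|\mathcal B|<\epsilon_2n_3$.

Let $U_0$ consist of the first $r$ coordinate vectors. Let $U_1$ vanish on the first $r$ rows and be flat on the others, which is possible because $n_1\ge2r$. Put $\alpha=|\mathcal A|/n_3$, and choose $\zeta\in[0,1]$ with $\alpha+(1-\alpha)\zeta=\max(\alpha,r/n_1)$. Define
$$\hat U(\omega)=\begin{cases}U_0,&\omega\in\mathcal A,\\ \sqrt\zeta\,U_0+\sqrt{1-\zeta}\,U_1,&\omega\notin\mathcal A.\end{cases}$$
The first $r$ rows have average leverage $\max(\alpha,r/n_1)$, and the others have average leverage at most $r/n_1$. All these values are strictly below $\epsilon_1$.

Define $\hat V(\omega)$ in the same way from $\mathcal B$, and let $\hat M_0=\hat U\hat V^\top$. These slices are real and even in $\omega$, so $M_0$ is real.

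On $\mathcal A$, the perturbation lies in the column space of $\hat M_0$. On $\mathcal B$, it lies in the row space. Elsewhere it vanishes. Hence all slices of $M_\sigma$ have rank $r$ for small $\theta$, and the strict leverage inequalities persist by continuity. Now apply (2). ∎

### Proof of Theorem 3.3

We may assume that $N$ is large in terms of $\eta,\gamma,K$. Write $\Omega=\Omega_0\cup\Omega_1$, where the two sets are independent and $\Omega_1$ has intensity $\eta\log N/(2d)$. The intensity of $\Omega_0$ is then at least $t/2$ and at least $(1+\eta/2)d^{-1}\log N$.

Take $C_1=4C_2$ and $L=t/(2C_2\ell)$. Then
$$L\ge2\log n,\qquad L\ge\frac{\log N}{2C_2K}. \tag{3}$$
Apply Lemma 4.1 to $\Omega_0$, and apply Lemma 4.2 to the same set with $\beta=\eta/(80K)$. Both conclusions hold with probability at least $1-CN^{-c}$. Condition on such an $\Omega_0$, and fix $W_0$ and the $D_b$.

Put $q=\eta/(20d)$. Then $q\le1/5$, $1/q\le Cn$ and $\|P_TD_b\|_F^2\le q/4$. We can couple $\Omega_1$ to contain $\lceil3\log_2N\rceil$ independent Bernoulli$(q)$ sets, since their total intensity is at most $10q\log N$.

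Write $X\equiv Y$ when $X$ and $Y$ agree outside $\Omega$. For one of these Bernoulli sets, with indicators $\delta_b$, define
$$G(X)=\sum_b(1-\delta_b/q)X_bD_b .$$
Then $G(X)\equiv X$, and the summands are independent and centered. Orthogonality and Fact 2.3 give
$$\mathbb E\|P_TG(X)\|_F^2\le\tfrac14\|X\|_F^2,\qquad \mathbb E\|P_{T^\perp}G(X)\|\le Cn\log^2N\,\|X\|_F .$$

Keep the $T^\perp$ part, and repeat on $P_TG(X)$ with the next Bernoulli set. After all the rounds we have random linear maps $\mathcal W$ and $\mathcal K$, where $\mathcal W$ takes values in $T^\perp$. They satisfy
$$X\equiv\mathcal WX+\mathcal KX,\qquad \mathbb E\|\mathcal WX\|\le A\|X\|_F,\qquad \mathbb E\|\mathcal KX\|_F^2\le N^{-6}\|X\|_F^2,$$
with $A=Cn\log^2N$.

Sum these bounds over the unit tensors and use Markov's inequality. With probability at least $1-2/N$, every $X$ satisfies
$$\|\mathcal WX\|\le AN^2\|X\|_F,\qquad \|\mathcal KX\|_F\le N^{-2}\|X\|_F .$$
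On this event put $\widetilde{\mathcal W}=\mathcal W(I-\mathcal K)^{-1}$. Then, for every $X$,
$$X\equiv\widetilde{\mathcal W}X\in T^\perp,\qquad \|\widetilde{\mathcal W}X\|\le\|\mathcal WX\|+2A\|X\|_F .$$
If $H\in T$ vanishes on $\Omega$, it follows that $\langle H,H\rangle=\langle H,\widetilde{\mathcal W}H\rangle=0$. This is the first hypothesis of Fact 2.2.

Finally let $R=P_{\Omega_0^c}(E+W_0)$. By (3),
$$A\|R\|_F\le C\log^2N\,e^{-L/2}\le CN^{-c}.$$
Since $R$ is independent of $\Omega_1$, Markov's inequality gives $\|\widetilde{\mathcal W}R\|\le1/4$ with probability at least $1-CN^{-c}$. Then $W=W_0-\widetilde{\mathcal W}R$ has norm at most $3/4$, and $E+W\equiv0$. Fact 2.2 completes the proof. ∎

### Proof of Theorem 3.2 and Corollary 3.1

Put $\eta'=\eta/4$. Proposition 4.1 gives a stable distance $d=(1-\eta')/\ell$ in case (a), and $d=(1-\eta')/\epsilon$ in cases (b) and (c). In each case $\gamma$ depends only on $\eta$, and $1/2\le\ell d\le2$.

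Apply Theorem 3.3 with $\eta'$, using $(1+\eta')/(1-\eta')\le1+\eta$. Its second condition holds if $C_0=2C_1$, because $t\ge\frac12\ell\log n_3$.

In the corollary, $1/\epsilon\le n/r=n_3^{o(1)}$. So a prime $n_3$ eventually satisfies case (c). Moreover, $r^2n_3/g$ and $r\max(n_1,n_2)n_3$ are both $N^{1-o(1)}$. Theorem 3.1 therefore gives the matching lower bounds. ∎

## 5 Examples

Both examples are consequences of the theorems. No simulations are involved.

**Powers of two.** Let $n_1=n_2=m$, $r$ and $n_3$ be powers of two. Take $r$ of order $m/\log^2m$, take $n_3\ge(2m)^{C_0}$ polynomial in $m$, and let $\mu_0=1+2r/m$. The divisor $g=m/(2r)$ satisfies Corollary 3.1(1), and the critical $p$ tends to zero. The critical number of observed entries is
$$(2+o(1))\,rmn_3\log N .$$
If $n_3$ is replaced by the next prime, it is $(1+o(1))\,rmn_3\log N$.

**Fixed slices.** When the slices are fixed, the constant becomes an exponent. Take $20\times20$ slices with $r=1$ and $\mu_0=1.1$, and let $n_3\to\infty$ through multiples of $10$. Here $\ell=0.11$ and $\epsilon=0.055$. Proposition 4.1 gives $d=10$ for incoherent tensors and $d=19$ for slice-wise incoherent ones. By Theorems 3.1 and 3.3, the largest tolerable erasure probability $1-p$ is $n_3^{-1/10+o(1)}$ for the first class and $n_3^{-1/19+o(1)}$ for the second.

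## 6 Conclusion

The logarithm in the bound of Zhang and Aeron cannot be removed by any algorithm. For long tubes we found its best constant for prime lengths and for lengths with a critical divisor. The convex program attains both constants.

Two questions remain. We have not determined the constant for the other composite lengths, although it lies between the two values found here. The sharp upper bounds also require $n_3\ge n^{C_0}$ with a large absolute $C_0$, so they do not give the constant for cubic tensors.

## References

[1] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," arXiv:1502.04689, 2015.

[2] M. Kilmer, K. Braman, N. Hao and R. Hoover, "Third-order tensors as operators on matrices," *SIAM J. Matrix Anal. Appl.*, 2013.

[3] C. Lu, J. Feng, Z. Lin and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," arXiv:1806.02511, 2018.

[4] B. Su, J. You, H. Cai and L. Huang, "Guaranteed sampling flexibility for low-tubal-rank tensor completion," arXiv:2406.11092, 2024.

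[5] E. Candès and T. Tao, "The power of convex relaxation: near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[6] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2015.

[7] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: primal and dual analysis," *IEEE Trans. Inf. Theory*, 2020.

[8] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[9] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[11] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[12] D. Donoho and P. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, 1989.

[13] E. Candès, J. Romberg and T. Tao, "Robust uncertainty principles," *IEEE Trans. Inf. Theory*, 2006.

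[14] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, 2005.

[15] W. Amrein and A. Berthier, "On support properties of $L^p$-functions and their Fourier transforms," *J. Funct. Anal.*, 1977.

[16] F. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, 1994.

[17] E. Croot, I. Łaba and O. Sisask, "Arithmetic progressions in sumsets and $L^p$-almost-periodicity," *Combin. Probab. Comput.*, 2013.

[18] J. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

## Appendix A: Proof of Proposition 4.1

Part 1 follows from $\|P_SP_T\|^2\le\operatorname{tr}(P_SP_T)\le|S|\ell$.

For part 2, $H$ occupies at most $s$ rows and at most $s$ columns. The compressions of $I-\hat P(\omega)$ and $I-\hat Q(\omega)$ to these indices have least eigenvalue at least $1-s\epsilon$. Apply the two bounds in turn in each slice.

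Part 3 needs a scalar lemma. Norms of functions of $\omega$, and densities of sets of frequencies, refer to the uniform probability measure.

**Lemma A.1.** For every $K>0$ there are $C,\gamma>0$ with the following property. Let $s\ge C$, and suppose that $n_3$ has no divisor in $[s/C,s^C]$. If $f:\mathbb Z_{n_3}\to\mathbb C$ has at most $s$ nonzero values and $\mathcal A$ has density at most $K/s$, then
$$\|1_{\mathcal A^c}\hat f\|_2\ge\gamma\|\hat f\|_2 .$$

*Proof.* Normalize $\|\hat f\|_2=1$, so that $\sum_k|f(k)|\le\sqrt s$. For $K\le1/2$, the bound $|\hat f|\le\sqrt s$ proves the claim with $\gamma=1/2$.

We now induct on $K$ in steps of $1/4$. Let $\sigma\le1/2$ be the constant for $K-1/4$, and set
$$m=8K,\qquad \gamma=\tfrac14(\sigma/5)^m .$$
Suppose for a contradiction that $\|1_{\mathcal A^c}\hat f\|_2<\gamma$.

*Step 1: almost periods.* Put $q=2\log s$. Sample $J$ indices $k_1,\dots,k_J$ independently, with probabilities proportional to $|f|$, and form the unbiased empirical approximation $\Phi$ of $\hat f$. It is a combination of the characters $\omega\mapsto\overline{\chi_\omega(k_u)}$, and its coefficients have $\ell_1$ norm at most $\sqrt s$. By Hoeffding's inequality, some realization satisfies
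$$\|\hat f-\Phi\|_q\le C'\sqrt{sq/J},$$
with $C'$ absolute.

On any set $\mathcal B$ of density at most $2K/s$, Hölder's inequality gives $\|1_{\mathcal B}F\|_2\le\sqrt{2eK/s}\,\|F\|_q$. So a choice $J=O(K\gamma^{-2}\log s)$ makes $\|1_{\mathcal B}(\hat f-\Phi)\|_2\le\gamma/3$ for all such sets.

Let $B$ be the symmetric set of $\theta$ such that $|\chi_\theta(k_u)-1|\le\gamma/(3\sqrt{2K})$ for all $u$. By pigeonhole, its density is at least $(c\gamma/\sqrt K)^J\ge s^{-C}$, once $C$ is large in terms of $K$.

For $\theta\in B$, consider $\hat f(\cdot-\theta)-\hat f$. On $\mathcal A\cup(\mathcal A+\theta)$, comparison with $\Phi$ bounds its norm by $\gamma$. Off this set its norm is at most $2\gamma$. Hence
$$\|\hat f(\cdot-\theta)-\hat f\|_2\le3\gamma\qquad(\theta\in B). \tag{4}$$

Let $\Gamma$ be the subgroup generated by $B$. Its index $g$ divides $n_3$ and is at most $s^C$. The hypothesis on divisors forces $g<s/C$. We take $C\ge6K$.

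*Step 2: slowly moving translates.* We construct $\theta_1=0,\theta_2,\dots,\theta_m$. Write $F_j=\hat f(\cdot-\theta_j)$ and $\mathcal A_j=\bigcup_{i\le j}(\mathcal A+\theta_i)$, with $\mathcal A_0=\emptyset$. We require
$$\|1_{\mathcal A_{j-1}^c}F_j\|_2\ge\sigma/4,\qquad \operatorname{dens}\mathcal A_j\le\frac{K+(j-1)/4}{s}. \tag{5}$$
This holds for $j=1$.

Given $\mathcal A_{j-1}$, put $\phi(\theta)=\|1_{\mathcal A_{j-1}^c}\hat f(\cdot-\theta)\|_2$. Then $\phi(0)<\gamma$. The average of $1-\phi^2$ over all frequencies equals $\operatorname{dens}\mathcal A_{j-1}\le3K/s$. So its average over $\Gamma$ is at most $3Kg/s\le1/2$, and $\phi\ge1/\sqrt2$ somewhere on $\Gamma$.

Walk from $0$ to such a point by steps in $B$. By (4), some point $\theta_j$ on the walk has $\sigma/4\le\phi(\theta_j)\le\sigma/2$.

The norm of $F_j$ outside $(\mathcal A+\theta_j)\cap\mathcal A_{j-1}$ is then at most $\sigma/2+\gamma<\sigma$. The induction hypothesis, applied to $\chi_{\theta_j}f$, shows that this intersection has density greater than $(K-1/4)/s$. Thus $\mathcal A+\theta_j$ adds density less than $1/(4s)$, which proves (5).

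*Step 3: counting dimensions.* Let $F=\sum_jc_jF_j$ and $\tau=\|F\|_2+\gamma\|c\|_1$. Restricting $F$ to $\mathcal A_{j-1}^c$ gives
$$\frac\sigma4|c_j|\le\tau+\sum_{i>j}|c_i| .$$
Backward induction yields $\|c\|_1\le(5/\sigma)^m\tau$, and hence $\gamma\|c\|_1\le\|F\|_2/3$. So the $F_j$ are linearly independent, and every $F$ in their span has at least $8/9$ of its squared norm on $\mathcal A_m$.

All these functions are transforms of functions supported on $\operatorname{supp}f$. The compression of the multiplier $1_{\mathcal A_m}$ to that support therefore has trace at least $8m/9>7K$. But its trace equals $|\operatorname{supp}f|\cdot\operatorname{dens}\mathcal A_m\le3K$, a contradiction. ∎

*Proof of part 3.* Order the tubes by their numbers of nonzero entries of $H$, say $s_1\ge s_2\ge\cdots$, padding the list with zeros. We have $\epsilon\sum_us_u\le1$, while $\sum_h1/(2h+1)$ diverges. So the least $h\ge0$ with
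$$(2h+1)\,\epsilon s_{h+1}\le\eta/2$$
is bounded by some $h_0(\eta)$.

Let $\Pi$ be the coordinate projection onto the first $h$ tubes. Put $H'=\Pi H$, $H''=H-H'$ and $\delta=\operatorname{dist}(H,T)$. We bound $H''$ and then $H'$ by multiples of $\delta$.

Consider the quadratic form $\|P*X\|_F^2+\|X*Q\|_F^2$. Its first term couples only entries in the same column, and its second only entries in the same row. Each term has coefficients of modulus at most $\epsilon$. So the total coefficient is at most $2\epsilon$ within a tube and at most $\epsilon$ otherwise. Bounding by row sums gives
$$\|P_TH''\|_F^2\le\epsilon(s+s_{h+1})\|H''\|_F^2. \tag{6}$$

Let $T_+=T+\operatorname{range}\Pi$, and put
$$\mathcal R=(I-\Pi)(P_{T_+}-P_T)(I-\Pi)\succeq0 .$$
These operators commute with shifts along the tubes, so they act on each Fourier slice separately. Let $\rho(\omega)=\operatorname{tr}(\Pi P_T(\omega))$. Then $\mathbb E_\omega\rho\le h\ell\le2h\epsilon$. In each slice,
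$$\operatorname{tr}\mathcal R(\omega)=\operatorname{tr}\big(P_{T_+}(\omega)-P_T(\omega)\big)-(h-\rho(\omega))\le\rho(\omega).$$

The diagonal of $\mathcal R$ is constant along each tube, and these constants sum to at most $2h\epsilon$. So the compression of $\mathcal R$ to the support of $H''$ has trace at most $2h\epsilon s_{h+1}$. With (6), this gives
$$\|P_{T_+}H''\|_F^2\le\big(\epsilon s+(2h+1)\epsilon s_{h+1}\big)\|H''\|_F^2\le(1-\eta/2)\|H''\|_F^2 .$$
Since $H'\in T_+$, we obtain
$$\delta\ge\operatorname{dist}(H'',T_+)\ge\sqrt{\eta/2}\,\|H''\|_F .$$

The set $\mathcal A=\{\omega:\rho(\omega)>1/2\}$ has density at most $4h_0\epsilon$. Outside it, $P_T(\omega)$ retains at most half of the squared norm of $\hat H'(\omega)$. Apply Lemma A.1 to each tube of $H'$, with sparsity bound $1/\epsilon$ and $K=4h_0$, and call its constant $\gamma_0$. Then
$$\frac{\gamma_0}{\sqrt2}\|H'\|_F\le\operatorname{dist}(H',T)\le\delta+\|H''\|_F .$$
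The last two displays show that $\|H\|_F\le C_\eta\delta$. ∎

## Appendix B: Proof of Lemma 4.1

We use golfing with single draws and a clipped residual. Fix $\lambda\ge1$, and put $\kappa=1/36$ and $h=\kappa/(\ell N)$. Since $\ell N\ge1$, we have $h\le\kappa$.

A *block* $B$ is a single entry, with weight $\rho_B=\ell^2$, or a row or column, with weight $\rho_B=\ell$. Define
$$u_B(X)=\frac{\lambda\|P_BX\|_F}{\sqrt{\rho_B}},\qquad F(X)=\sum_B\rho_B\big(\cosh u_B(X)-1\big).$$
Each entry lies in three blocks, so $\sum_B\rho_Bu_B(X)^2=3\lambda^2\|X\|_F^2$. By Fact 2.1, $u_B(E)\le\lambda$ for every block. Therefore
$$F(X)\ge\tfrac32\lambda^2\|X\|_F^2,\qquad F(E)\le\tfrac32\lambda^2re^\lambda. \tag{7}$$

Start from $R=E$ and $G=0$. At each step define
$$v_a=\max_{B\ni a}u_B(R),\qquad Z_a=\frac{R_a}{\max(1,v_a)} .$$
Then $u_B(Z)\le1$ for every block. Draw a uniform entry $a$ and put $\Delta=\kappa\ell^{-1}Z_aw_a$, whose mean is $hZ$. Update
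$$R\leftarrow R-hZ-P_T(\Delta-hZ),\qquad G\leftarrow G+\Delta-hZ .$$
The tensor $E+P_{T^\perp}G-R$ is the sum of the $\Delta$'s, so it is supported on the drawn entries. Let $\Xi$ denote the increment of $R$, and write $F=F(R)$.

*Drift.* The function $(\cosh v-1)/v^2$ is increasing and is at most $\sinh v/(v\max(1,v))$. Hence
$$\langle\nabla F,Z\rangle\ge\lambda^2\sum_aR_a^2\frac{\sinh v_a}{v_a\max(1,v_a)}\ge\lambda^2\sum_aR_a^2\frac{\cosh v_a-1}{v_a^2}\ge\frac F3. \tag{8}$$

*Variance.* We claim that, for every block,
$$\sum_aZ_a^2\|P_BP_Tw_a\|_F^2\le\ell\rho_B/\lambda^2. \tag{9}$$
For a single entry $b$, use $Z_a^2\le\ell^2/\lambda^2$ and $\sum_a\langle w_b,P_Tw_a\rangle^2\le\ell$.

If $B$ is row $i$ and $a$ lies in row $i'$, the decomposition in Fact 2.1 gives
$$\|P_BP_Tw_a\|_F^2\le\mathbb E_\omega|\hat P(\omega)_{ii'}|^2+\epsilon_2 1_{i=i'} .$$
The right side sums over $i'$ to at most $\ell$, and each row of $Z$ has squared norm at most $\ell/\lambda^2$. Columns are symmetric, so (9) holds.

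By (9), $\mathbb E\,u_B(\Xi)^2\le h^2+\kappa h\le2\kappa h$. Also, by (7),
$$\sum_B\rho_B\mathbb E\,u_B(\Xi)^2\le3\lambda^2(h^2+\kappa h)\|Z\|_F^2\le4\kappa hF .$$
Finally, $|Z_a|\le\ell/\lambda$ and Fact 2.1 give $u_B(P_T\Delta)\le\kappa$, so $u_B(\Xi)\le3\kappa<1$.

*Contraction.* The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|$ times the identity, as used in [19]. For an increment $y$ with $\|y\|\le1$, the Taylor remainder is therefore at most $\|y\|^2\cosh\|x\|$. Combining this with (8) and the variance bounds gives
$$\mathbb EF(R+\Xi)\le F-\frac h3F+6\kappa hF=\Big(1-\frac h6\Big)F .$$
After $m=\lceil12\lambda/h\rceil$ steps, (7) yields $\mathbb E\|R\|_F^2\le re^{-\lambda}$.

*Spectral norm.* Each $\hat G(\omega)$ is a martingale with increments of norm at most $2\kappa/\lambda$. The matrix $\mathbb E\hat\Delta\hat\Delta^*$ is diagonal with entries at most $\kappa h/\lambda^2$, and so is $\mathbb E\hat\Delta^*\hat\Delta$. Both quadratic variations are thus at most $13\kappa/\lambda$. Fact 2.3 gives
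$$\mathbb P(\|\hat G(\omega)\|\ge x)\le ne^{-2\lambda x/3}\qquad(x\ge1/2).$$

Obtain $W_0$ from $P_{T^\perp}G$ by deleting the Fourier slices at which $\|\hat G(\omega)\|>1/2$. This preserves conjugate symmetry and membership in $T^\perp$. Integrating the tail bounds the expected squared Frobenius norm of the deleted part by $Cn^2e^{-\lambda/3}$.

So the part of $E+W_0$ outside the drawn entries has expected squared norm at most $Cn^2e^{-\lambda/3}$. Take $\lambda$ to be a large absolute multiple of $L$, so that this is at most $e^{-3L}$. Markov's inequality gives the claimed bound with probability at least $1-e^{-L}$.

We used $m=O(\ell NL)$ draws. For large $C_2$, the Poisson number of draws generating $\Omega_0$ is at least $m$ with probability at least $1-e^{-L}$. ∎

## Appendix C: Proof of Lemma 4.2

The conclusion is monotone in $\Omega_0$, so take its intensity to be $t_0=(1+\eta/2)d^{-1}\log N$. Generate it by uniform draws.

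Fix $b$ and start from $R=P_Tw_b$. When $a$ is drawn, put $y=R_a/\ell$ and replace $R$ by $R-yP_Tw_a$. Let $D_b$ be $w_b$ minus the sum of all the terms $yw_a$. Then $D_b$ agrees with $w_b$ outside $\Omega_0$, and $P_TD_b$ is the final value of $R$.

*Tangent part.* A draw of $a$ decreases $\|R\|_F^2$ by at least $R_a^2/\ell$. For $R\ne0$, put $x_a=R_a^2/(\ell\|R\|_F^2)$. For any $\nu\ge1$, that draw multiplies $\|R\|_F^{2\nu}$ by at most $e^{-\nu x_a}$.

Let $\xi=\gamma/(\ell d)$. We claim that
$$\sum_a(1-e^{-\nu x_a})\ge d\,(1-e^{-\nu\xi}). \tag{10}$$
This is clear if $S=\{a:x_a\ge\xi\}$ has at least $d$ elements. Otherwise the stable distance gives $\sum_{a\notin S}x_a\ge\gamma/\ell=d\xi$. Then (10) follows from the inequality $1-e^{-\nu x}\ge(x/\xi)(1-e^{-\nu\xi})$ on $[0,\xi]$.

Each draw therefore multiplies $\mathbb E\|R\|_F^{2\nu}$ by at most $1-d(1-e^{-\nu\xi})/N$. Averaging over the Poisson number of draws gives
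$$\mathbb E\|P_TD_b\|_F^{2\nu}\le\ell^\nu\exp\big(-t_0d(1-e^{-\nu\xi})\big).$$

Since $\xi\ge\gamma/K$, we can choose $\nu=\nu(\eta,\gamma,K)$ so that the right side is at most $\ell^\nu N^{-1-\eta/4}$. By Markov's inequality and a union bound, $\|P_TD_b\|_F^2\le\beta\ell$ for all $b$, except with probability $\beta^{-\nu}N^{-\eta/4}$.

*Normal part.* The conditional mean of $yw_a$ is $R/(\ell N)$, which lies in $T$. So the partial sums of $yP_{T^\perp}w_a$ form a martingale. Since $\|R\|_F^2\le\ell$ throughout, we have $|y|\le1$, and the conditional mean of $y^2$ is at most $1/(\ell N)$.

There are at most $2t_0N$ draws, except with probability $e^{-t_0N/3}\le N^{-1/(3K)}$. Conditional on any such number of draws, the quadratic variations are at most $2t_0/\ell\le8\log N$. Fact 2.3 and a union bound give $\|P_{T^\perp}D_b\|\le C\log N$ for all $b$, except with a further probability $1/N$. ∎
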